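# Minimax rates for the canonical function of a subordinator-driven Ornstein–Uhlenbeck process under power-like envelopes

Claude

*Autonomous unpublished manuscript*

We study estimation of the canonical function of a stationary Ornstein–Uhlenbeck process, driven by a subordinator without drift, from equidistant observations. Jongbloed, van der Meulen and van der Vaart proved that a cumulant M-estimator is consistent in a weighted $L^1$-norm if this function lies below a known envelope. We show that consistency requires no envelope. We then find the minimax rate in the same norm for all envelopes with power-like growth of order in $(0,1)$ at zero and at least polynomial decay at infinity. For a fixed sampling interval, a single cumulant M-estimator attains all these rates in probability, using neither the envelope nor the intensity parameter. For the envelope $x^{-\alpha}$ the rate changes form at $\alpha=1/2$, where it equals $(\log n)^{-3/2}\log\log n$. We also find the minimax rate for every sampling interval in $[1/n,1]$. There the estimator uses the envelope, and either the intensity parameter is known, or it lies in a known compact interval and the norm of the canonical function has a known positive lower bound.

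*Keywords:* cumulant M-estimator; entire functions of exponential type; infinite activity; minimax rate; self-decomposability

## 1. Introduction

Let $Z$ be a subordinator with Lévy measure $\rho$ and no drift, and let $\lambda>0$. When $\int_2^\infty\log x\,\rho(dx)<\infty$, the equation
$$dX(t)=-\lambda X(t)\,dt+dZ(\lambda t)$$
has a stationary solution, the Ornstein–Uhlenbeck (OU) process driven by $Z$. Its marginal law $\pi$ has characteristic function $\exp(Lk)$, where
$$Lk(t)=\int_0^\infty(e^{itx}-1)\frac{k(x)}x\,dx,\qquad k(x)=\rho(x,\infty)$$
(Sato 1999, Theorem 17.5). The *canonical function* $k$ ranges over the cone $K$ of non-negative, decreasing, right-continuous functions in $L^1(\mu)$, where $\mu(dx)=(1\wedge x^{-1})\,dx$. We want to estimate $k$ in the norm $\|\cdot\|_\mu$ of this space from the observations $X_j=X(j\Delta)$, $0\le j\le n$.

This problem was posed by Jongbloed, van der Meulen and van der Vaart (2005), henceforth JMV. They fix an envelope $\bar k\in K$, their example being a multiple of $x^{-1/2}$, and fit $Lk$ to an estimated cumulant function over
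$$K(\bar k)=\{k\in K:k\le\bar k\}.$$
Their Theorem 5.3 says that the fit is consistent if the true function $k_0$ belongs to $K(\bar k)$. It provides no rate. Unbounded canonical functions matter in practice. For example, the inverse Gaussian volatility model of Barndorff-Nielsen and Shephard (2001) has $k(x)$ of order $x^{-1/2}$ near zero.

We remove the envelope from this theorem and, for the regular envelopes of Definition 2.1, determine the order of the minimax risk
$$\mathcal R_n(\bar k)=\inf_{\hat k}\sup_{k_0\in K(\bar k)}E\|\hat k-k_0\|_\mu .$$
The infimum is over all estimators, including those that use $\lambda$. For $\bar k(x)=Rx^{-\alpha}$ with $0<\alpha<1$, and $1/n\le\Delta\le1$, the answer is
$$\mathcal R_n(\bar k)\asymp\Delta^{(1-\alpha)/\alpha}v_n(\alpha)+n^{-1/3}+(n\Delta)^{-1/2},\tag{1.1}$$
where
$$v_n(\alpha)=\begin{cases}(\log n)^{-(1-\alpha+\alpha^2)/\alpha},&\alpha<1/2,\\ (\log n)^{-3/2}\log\log n,&\alpha=1/2,\\ (\log n)^{-(1-\alpha^2)/\alpha},&\alpha>1/2.\end{cases}$$

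For fixed $\Delta$ the rate is $v_n(\alpha)$, which is faster than the usual deconvolution heuristic suggests. Frequencies up to $U\asymp(\log n)^{1/\alpha}$ can be estimated, and resolving $k$ at scale $1/U$ would give $(\log n)^{-(1-\alpha)/\alpha}$. Because the jumps are positive, however, $k$ can be resolved more finely near the origin, down to the scale $1/(U\log n)$.

The closest results on rates concern bounded canonical functions. For compound Poisson $Z$, Ilhe *et al.* (2015) bound the uniform risk for a smooth jump density, and Kurisu (2019) constructs confidence bands for a smooth $k$. Trabs (2014) calibrates a bounded $k$ from option prices, at rates optimal up to logarithms. Belomestny *et al.* (2019) allow infinite activity in moving averages with a known kernel, and give upper bounds for Lévy densities with exponentially decaying Mellin transform. For directly observed Lévy processes, Neumann and Reiß (2009) analyse a minimum distance estimator and show that exponential decay of the characteristic function leads to logarithmic rates. We know of no earlier determination of the minimax rate over the classes of JMV.

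Several of our tools are borrowed. The gain at the origin is an analogue of the Nikol'skii–Timan endpoint effect in polynomial approximation (Timan 1963). We obtain it through the substitution behind the classical extremal function $\cos\sqrt{x^2-a^2}$ for entire functions bounded outside an interval, studied by Akhiezer and Levin and by Schaeffer (1953). Accepting exponential amplification of noise in exchange for resolution is familiar from moment methods (Kong and Valiant 2017). The correction by finitely many convolution powers in Section 6.2 follows an idea of Duval (2013).

Section 2 fixes notation and defines the rate. Section 3 proves a deterministic stability inequality for $L$, on which the upper bounds rest. Section 4 defines the estimator and shows that it is consistent on all of $K$ (Theorem 4.1). Section 5 gives lower bounds. Section 6 matches them, first adaptively for fixed $\Delta$ and for independent data (Theorem 6.1), and then for $1/n\le\Delta\le1$ with $\bar k$ and $\lambda$ known (Theorem 6.2). Section 7 treats unknown $\lambda$ in the latter setting, for $k_0$ bounded away from zero in norm. A technical lemma is proved in the Appendix.

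## 2. Preliminaries

### 2.1. The sampled process

Put $\delta=\lambda\Delta$ and $\theta=e^{-\delta}$. Then $X_j=\theta X_{j-1}+W_j$, where the innovations $W_j$ are i.i.d. and $W_j$ is independent of the past (JMV, Proposition 3.3). They are infinitely divisible without drift, with cumulant function and Lévy measure
$$\gamma(t)=Lk(t)-Lk(\theta t),\qquad\kappa(dx)=\frac{k(x)-k(e^\delta x)}x\,dx.\tag{2.1}$$
In particular, $\kappa(x,\infty)\le\delta k(x)$. We allow $\Delta=\Delta_n\in[1/n,\infty]$ and write $\Delta_*=\Delta\wedge1$. The case $\Delta=\infty$ is that of an i.i.d. sample from $\pi$. We write $g_0=Lk_0$ and $\psi_0=e^{g_0}$.

Statements involving $n$ are meant for all large $n$. Constants implied by $\lesssim$ and $\asymp$ may depend on $\bar k$ and, locally uniformly, on $\lambda$. They depend on $\Delta$ only where $\Delta$ is declared fixed.

### 2.2. Regular envelopes

For $U>0$, $m\ge2$ and $k\in K$, define
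$$B_{U,m}(k)=\int_0^{m/U}\frac{k(x)}{\sqrt{1+mUx}}\,dx .$$
Since $k=\int\mathbf 1_{(0,b)}\,\rho(db)$, we have, with absolute constants,
$$B_{U,m}(k)\asymp\int\min\Big\{b,\sqrt{\frac b{mU}},\frac1U\Big\}\,\rho(db).\tag{2.2}$$
Thus multiplying $U$ or $m$ by a constant does not change the order of $B_{U,m}$.

**Definition 2.1.** An envelope $\bar k\in K$ with $\bar k(1)>0$ is *regular* if there are $0<p\le q<1$ and $c_0>0$ such that $\bar k(x)=O(x^{-p})$ as $x\to\infty$ and
$$c_0(x'/x)^p\le\frac{\bar k(x)}{\bar k(x')}\le c_0^{-1}(x'/x)^q,\qquad0<x\le x'\le1.\tag{2.3}$$
For such an envelope we define $U_n$ and $r_n$ by
$$1/U_n=\inf\{x>0:\Delta_*\bar k(x)\le\log n\},\qquad r_n=B_{U_n,\log n}(\bar k).$$

By (2.3), $\Delta_*\bar k(1/U_n)\asymp\log n$. It follows that
$$\Big(\frac{\log n}{\Delta_*}\Big)^{1/q}\lesssim U_n\lesssim\Big(\frac{\log n}{\Delta_*}\Big)^{1/p},\qquad r_n\ge\frac{\bar k(1/U_n)}{U_n\sqrt{1+\log n}}\gtrsim\frac1{\Delta_*U_n}.\tag{2.4}$$

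*Example 2.1.* Let $\bar k(x)=Rx^{-\alpha}e^{-ax}$ with $0<\alpha<1$ and $a\ge0$. This includes the stable and inverse Gaussian canonical functions. With $m=\log n$ we have $U_n\asymp(m/\Delta_*)^{1/\alpha}$ and
$$r_n\asymp(mU_n)^{\alpha-1}\int_0^{m^2}\frac{s^{-\alpha}}{\sqrt{1+s}}\,ds\asymp\Delta_*^{(1-\alpha)/\alpha}v_n(\alpha).$$

In proving upper bounds we may enlarge $\bar k$ to $C\bar k$ on $(0,1]$ and to $C\bar k(1)x^{-p}$ on $(1,\infty)$, because this does not change the order of $U_n$ or $r_n$. *In those proofs we therefore assume (2.3) for all $0<x\le x'<\infty$.* Then
$$\Delta_*\bar k(x)\lesssim(xU_n)^{-p}\log n,\qquad x\ge1/U_n.\tag{2.5}$$
Also $\int_0^x\bar k\lesssim x\bar k(x)$ and $\int_x^\infty\bar k(s)s^{-1}ds\lesssim\bar k(x)$. Hence, uniformly in $k\in K(\bar k)$ and $x>0$,
$$\int\Big(1\wedge\frac sx\Big)\frac{k(s)}s\,ds\lesssim\bar k(x),\qquad\int\Big(1\wedge\frac sx\Big)\kappa(ds)\lesssim\Delta\bar k(x).\tag{2.6}$$
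Each of $X_0$ and $W_1$ is distributed as the sum of the points of a Poisson process whose intensity is its Lévy measure. Since $s\mapsto1\wedge s$ is subadditive, (2.6) gives
$$E(1\wedge X_0/x)\lesssim\bar k(x),\qquad E(1\wedge W_1/x)\lesssim\Delta\bar k(x).\tag{2.7}$$
It also gives
$$|Lk(t)|\lesssim\bar k(1/|t|),\qquad|\gamma(t)-\gamma(t')|\lesssim\Delta\bar k(1/|t-t'|).\tag{2.8}$$

## 3. A stability inequality for canonical functions

No envelope is used in this section, and all constants are absolute.

**Theorem 3.1.** *Let $k,k_0\in K$, $U\ge1$, $m\ge2$ and $M\ge m/U$. Put $\varepsilon=\|Lk-Lk_0\|_{L^2[-U,U]}$. Then*
$$\int_0^M|k-k_0|\,dx\lesssim B_{U,m}(k_0)+e^mM^3U^{3/2}\varepsilon.\tag{3.1}$$
*If also $M\ge1$, then*
$$\|k-k_0\|_\mu\lesssim B_{U,m}(k_0)+\int\Big(1\wedge\frac xM\Big)\frac{k_0(x)}x\,dx+e^mM^3U^{3/2}\varepsilon.\tag{3.2}$$

The right-hand sides involve $k$ only through $\varepsilon$. This is why the estimator will need no constraint.

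The proof uses the mutually inverse maps of $[0,\infty)$ given by
$$z(x)=\sqrt{x(x+m)},\qquad y(u)=\sqrt{u^2+m^2/4}-m/2.\tag{3.3}$$
Note that $y'(u)\le1\wedge(2u/m)$. In the next two lemmas $U=1$, $B=B_{1,m}$, and
$$\Lambda_k(F)=\int_0^\infty F(u)\,k(y(u))\,du .$$

**Lemma 3.2.** *Let $F$ be an odd entire function of exponential type at most $1$, with $|F(u)|\le D(1+|u|)^{-2}$ on $\mathbb R$. Then $|\Lambda_k(F)-\Lambda_{k_0}(F)|\lesssim De^m\varepsilon$.*

*Proof.* Bernstein's inequality and the Phragmén–Lindelöf principle give $|F'(u)|\le De^{|\Im u|}$ on $\mathbb C$ (Boas 1954, Chapters 6 and 11). Hence $|F(u)/u|\le De^{|\Im u|}$ on $\mathbb C$, and $|F(u)/u|\lesssim D(1+|u|)^{-3}$ on $\mathbb R$.

Since $F(u)/u$ is even, the function
$$\xi(x)=(x+m/2)\,\frac{F(z)}z,\qquad z^2=x(x+m),$$
is entire. Its type is at most $1$, because $|z|\le|x|+m/2$. For $x\in[-m,0]$ we have $|z|\le m/2$, so $|x\xi(x)|\le Dm^2e^{m/2}$. For real $x$ at distance $s>0$ from $[-m,0]$, the number $z$ is real with $|z|\ge s$, so $|x\xi(x)|\lesssim Dm^2/(1+s)$. Thus $x\xi(x)$ has $L^2(\mathbb R)$-norm $\lesssim De^m$.

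By the Paley–Wiener theorem, $x\xi(x)=\int_{-1}^1e^{itx}a(t)\,dt$ with $\|a\|_2\lesssim De^m$. Taking $x=0$ shows that $\int a=0$. The substitution $u=z(x)$ and Fubini's theorem now give
$$\Lambda_k(F)=\int_0^\infty\xi(x)k(x)\,dx=\int_{-1}^1a(t)\,Lk(t)\,dt,$$
with absolutely convergent integrals. The Cauchy–Schwarz inequality completes the proof. □

Let $\phi$ be the probability density proportional to $(\sin(u/8)/u)^8$. It is even and entire, with $|\phi(u)|\le\phi(0)e^{|\Im u|}$. On $\mathbb R$ it satisfies
$$\phi(u)+|\phi'(u)|\lesssim(1+|u|)^{-8},\qquad\phi(0)-\phi(u)\asymp1\wedge u^2.$$
Define
$$F_*(u)=-\frac1m\int_{1/m}^1\phi'(tu)\,\frac{dt}t,\qquad F_v(u)=\phi(v-u)-\phi(v+u),\quad v\ge0.$$
Lemma 3.2 applies to $F_*$ with $D\lesssim m$, and to $F_v$ with $D\lesssim(1+v)^2$.

**Lemma 3.3.** *For every $k\in K$,*
$$\Lambda_k(F_*)\asymp B(k),\qquad\int_0^\infty|\Lambda_k(F_v)-k(y(v))|\,y'(v)\,dv\lesssim B(k).$$

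*Proof.* By integration with respect to $\rho$, it suffices to consider $k=\mathbf 1_{(0,b)}$. Put $\zeta=z(b)$. Then $\zeta\asymp\sqrt{mb}$ if $b\le m$, and $\zeta>m$ otherwise. So (2.2) gives $B(k)\asymp m^{-1}\min\{\zeta^2,\zeta,m\}$. The first assertion follows from
$$\Lambda_k(F_*)=\frac1m\int_{1/m}^1\frac{\phi(0)-\phi(t\zeta)}{t^2}\,dt\asymp\frac1m\int_{1/m}^1(\zeta^2\wedge t^{-2})\,dt\asymp\frac{\min\{\zeta^2,\zeta,m\}}m.$$

For the second, suppose first that $\zeta\le1$. The mean value theorem gives $|\Lambda_k(F_v)|\lesssim\zeta^2(1+v)^{-8}$. The integral is therefore $\lesssim\zeta^2/m+b\le2\zeta^2/m$.

If $\zeta>1$, note that $v\mapsto\Lambda_k(F_v)$ is the convolution of $\phi$ with $\mathbf 1_{(0,\zeta)}-\mathbf 1_{(-\zeta,0)}$. Hence
$$|\Lambda_k(F_v)-k(y(v))|\lesssim(1+v)^{-7}+(1+|v-\zeta|)^{-7}.$$
Integration against $1\wedge(2v/m)$ gives a bound of order $1\wedge(\zeta/m)$. □

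*Proof of Theorem 3.1.* Replacing $k$ and $k_0$ by $k(\cdot/U)$ and $k_0(\cdot/U)$ turns $(U,M,\varepsilon)$ into $(1,MU,U^{-1/2}\varepsilon)$ and multiplies both sides of (3.1) by $U$. So for (3.1) we may take $U=1$. Then $z(M)\le2M$.

Applied to $F_*$, the two lemmas give $B(k)\lesssim B(k_0)+me^m\varepsilon$. Applied to $F_v$, they give
$$\int_0^M|k-k_0|\,dx=\int_0^{z(M)}|k(y(v))-k_0(y(v))|\,y'(v)\,dv\lesssim B(k)+B(k_0)+M^3e^m\varepsilon.$$
This proves (3.1). For (3.2), observe that
$$\int_M^\infty\frac{k(x)}x\,dx\lesssim\int_0^\infty\Big(1-\frac{\sin(x/M)}{x/M}\Big)\frac{k(x)}x\,dx=-\frac M2\int_{-1/M}^{1/M}\Re Lk(t)\,dt.$$
Replacing $k$ by $k_0$ changes the last expression by at most $\sqrt M\varepsilon$. Since $1-(\sin s)/s\le2(1\wedge s)$, the result follows. □

## 4. Consistency without an envelope

Let $\tilde\psi_n$ be a random characteristic function. Let $\tilde g_n$ be its continuous logarithm with $\tilde g_n(0)=0$, defined up to the first zero of $\tilde\psi_n$. For a weight $w\ge0$ write $\|g\|_w^2=\int|g|^2w\,dt$. We call $\hat k_n\in K$ an *unconstrained cumulant M-estimator* if
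$$\|L\hat k_n-\tilde g_n\|_w\le\inf_{k\in K}\|Lk-\tilde g_n\|_w+1/n.\tag{4.1}$$
A measurable choice is the first element of a countable dense subset of $K$ that satisfies (4.1). If $\tilde g_n$ is not defined on the support of $w$, we put $\hat k_n=0$. Otherwise the triangle inequality gives
$$\|L\hat k_n-g_0\|_w\le2\|\tilde g_n-g_0\|_w+1/n.\tag{4.2}$$

For optimal rates we let the data choose the weight. Let $\hat U_n$ be the largest $U\le n^{1/40}$ such that $\tilde g_n$ is defined and $|\tilde g_n|\le\frac1{12}\log n$ on $[-U,U]$. Set
$$w_n(t)=\big(\mathbf 1_{\{|t|\le1\}}+n^{-1/10}\mathbf 1_{\{|t|>1\}}\big)\mathbf 1_{\{|t|\le\hat U_n\}}.$$
The numerical exponents are chosen only for convenience.

**Theorem 4.1.** *Let $k_0\in K$ be arbitrary, and suppose that $\tilde\psi_n(t)\to\psi_0(t)$ almost surely for each $t$. Let the weight be either $w_n$, or a fixed integrable function with compact support that is positive near zero. Then $\|\hat k_n-k_0\|_\mu\to0$ almost surely. The statement remains true with convergence in probability in both hypothesis and conclusion.*

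*Proof.* By Lemmas 5.1 and 5.2 of JMV, pointwise convergence of random characteristic functions implies locally uniform convergence in the same mode. By passing to subsequences it suffices to treat the almost sure case. Fix an outcome at which $\tilde\psi_n\to\psi_0$, and hence $\tilde g_n\to g_0$, locally uniformly. We first show that $L\hat k_n\to g_0$ in $L^2[-1,1]$.

For the weight $w_n$, eventually $\hat U_n\ge1$. Since $|g_0(t)|\le(2+|t|)\|k_0\|_\mu$,
$$\|\tilde g_n-g_0\|_{w_n}^2\le o(1)+O(n^{-1/10+3/40})\to0,$$
and (4.2) applies.

For a fixed weight, (4.2) shows that every subsequence has a further subsequence along which $\exp(L\hat k_n)\to\psi_0$ almost everywhere near zero. By dominated convergence and the truncation inequality, the corresponding laws are tight. Any weak limit lives on $[0,\infty)$ and has characteristic function $\psi_0$ near zero, and this determines it (JMV, Lemma 4.2). Thus $L\hat k_n\to g_0$ locally uniformly.

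Now apply (3.2) with $U=1$ and $M=m$, and let $n\to\infty$. The two remaining terms tend to zero as $m\to\infty$, by (2.2) and dominated convergence. □

The empirical characteristic function satisfies the hypothesis almost surely for fixed $\Delta$, and in probability if $\Delta\to0$ and $n\Delta\to\infty$ (JMV, Section 7). The constrained estimator of JMV satisfies (4.2) when $k_0\le\bar k$, so the proof also covers their Theorem 5.3.

## 5. Lower bounds

In this section $\bar k$ is regular and $\lambda$ is known. The first bound comes from the small jumps.

**Proposition 5.1.** *Let $\Delta\in[1/n,\infty]$. There are $k_+,k_-\in K(\bar k)$, depending on $n$, such that $\|k_+-k_-\|_\mu\gtrsim r_n$ and the two laws of $(X_0,\dots,X_n)$ are at total variation distance $O(n^{-2})$. Consequently every estimator has error $\gtrsim r_n$ with probability at least $\frac12-o(1)$ under one of them, and $\mathcal R_n(\bar k)\gtrsim r_n$.*

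*Proof.* Let $m=C_1\log n$ and $U=C_2U_n$, where $C_1,C_2\ge1$ are chosen below. By (2.4), $U\le n^{2/p}$, and $U/m$ grows at least like a positive power of $\log n$. With $y$ and $z$ as in (3.3), put $\beta(u)=\bar k(y(u)/U)$. Since $y(u)/u^2$ decreases, (2.3) gives
$$\beta(u)\le\beta(v)\lesssim(u/v)^{2q}\beta(u),\qquad0<v\le u\le z(U).\tag{5.1}$$

*Step 1: construction.* Define
$$A(u)=\int_1^m\frac{\beta(v)}{v^2}\,\phi(u/v)\,dv,\qquad F(u)=A(u)\,e^{-\cosh(u/m)}\sin4u.$$
Splitting the integral at $v=u$ and using (5.1), we find that $A(u)+|A'(u)|\lesssim\beta(u)/u$ for $0<u\le z(U)$. The same bound therefore holds for $|F'(u)|$.

Choose a zero $u_*\in[U/2,U]$ of $\sin4u$, and put $f(x)=F(z(Ux))\mathbf 1_{\{z(Ux)\le u_*\}}$. This function is continuous and vanishes on $[1,\infty)$. Since $z'(x)/z(x)\le1/x$, it satisfies $|f'(x)|\lesssim\bar k(x)/x$, with a constant independent of $C_1$ and $C_2$. Set
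$$k_\pm(x)=c_1\int_{x\wedge1}^1\frac{\bar k(s)}s\,ds\pm c_2f(x),\qquad c_1=\frac{c_0p}2,$$
with $c_2$ so small that, almost everywhere on $(0,1)$,
$$\frac{c_1}2\,\frac{\bar k(x)}x\le-k_\pm'(x)\le\frac{3c_1}2\,\frac{\bar k(x)}x.\tag{5.2}$$
By (2.3), $\int_x^1\bar k(s)s^{-1}ds\le\bar k(x)/(c_0p)$. Hence $k_\pm\in K(\bar k)$.

*Step 2: separation.* For $1\le u\le m/2$ we have $y'(u)\ge u/m$. Restricting the integral defining $A$ to $[u,2u]$ gives $A(u)\gtrsim\beta(u)/u$ for such $u$. Therefore
$$\|f\|_\mu=\frac1U\int_0^{u_*}|F|\,y'\,du\gtrsim\frac1{mU}\int_1^{m/2}\beta(u)|\sin4u|\,du\gtrsim\frac1{mU}\int_0^{2m}(1\wedge u)\beta(u)\,du.$$
The last step uses (5.1) and $q<1$. On the other hand, $my(u)\ge u^2/2$ for $u\le z(m)=\sqrt2m$, so
$$r_n\asymp B_{U,m}(\bar k)=\frac1U\int_0^{z(m)}\frac{\beta(u)y'(u)}{\sqrt{1+my(u)}}\,du\lesssim\frac1{mU}\int_0^{2m}(1\wedge u)\beta(u)\,du.$$
Thus $\|k_+-k_-\|_\mu\gtrsim r_n$.

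*Step 3: high frequencies.* By (2.1) and (5.2), the innovations have Lévy density $\gtrsim\Delta_*\bar k(x)/x$ on $(0,1/e)$ under both hypotheses. Integrating $1-\cos tx$ over $[1/(2|t|),1/|t|]$ gives
$$-\Re\gamma_\pm(t)\gtrsim\Delta_*\bar k(1/|t|)\gtrsim(|t|/U_n)^p\log n,\qquad|t|\ge U_n.$$
The constants do not depend on $C_1$ or $C_2$. We can therefore fix $C_2$ so that $\int_{|t|>U}|e^{\gamma_\pm(t)}|\,dt\le n^{-6}$. The same bound holds for the stationary laws, since $|e^{Lk_\pm}|\le|e^{\gamma_\pm}|$.

*Step 4: low frequencies.* Let $|t|\le U$. Then $Lf(t)=\int_0^{u_*}J(u)\sin4u\,du$, where
$$J(u)=\frac{e^{ity(u)/U}-1}{y(u)}\,y'(u)\,A(u)\,e^{-\cosh(u/m)}.$$
In the strip $|\Im u|\le m/4$ we have $\Re(u^2+m^2/4)>|u|^2$. So $y$ is even and analytic there, with $|y'|\le1$ and hence $|\Im y(u)|\le|\Im u|$. It follows that $J$ is odd and analytic in the strip, and that
$$|J(u)|\lesssim\beta(1)\exp\{2|\Im u|-\tfrac12\cosh(\Re u/m)\}.$$
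Moving the contour to $\Im u=m/4$, we obtain
$$\Big|\int_0^\infty J(u)\sin4u\,du\Big|=\frac12\Big|\int_{\mathbb R}J(u)e^{4iu}\,du\Big|\lesssim m\beta(1)e^{-m/2}.$$
The integral of $|J|$ over $[u_*,\infty)$ is $\lesssim m\beta(1)\exp(-\frac14e^{U/(2m)})$, which is of smaller order. Since $\beta(1)\lesssim mU$, we can fix $C_1$ so that $|Lf|\le n^{-6}/U$ on $[-U,U]$.

*Step 5: total variation.* By Steps 3 and 4 and (2.1), the two innovation characteristic functions differ by $O(n^{-6})$ in $L^1(\mathbb R)$. Their densities thus differ by $O(n^{-6})$ uniformly. Both laws have mean at most $\int_0^1\bar k$. Splitting the half-line at $n^3$ shows that their total variation distance is $O(n^{-3})$. The same argument applies to the two laws of $X_0$. Finally, the sample is the same function of the independent variables $X_0,W_1,\dots,W_n$ under both hypotheses. □

The other two terms in (1.1) come from jumps of order one.

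**Proposition 5.2.** *If $1/n\le\Delta\le1$, then $\mathcal R_n(\bar k)\gtrsim n^{-1/3}+(n\Delta)^{-1/2}$.*

*Proof.* Fix a smooth $V\ge0$, supported in $[-2\lambda-2,-1]$ and equal to $1$ on an interval of length $2\lambda$. For a $\delta$-periodic, $1$-Lipschitz function $Q$ with $|Q|\le1$, put
$$k_Q(x)=\tfrac12\bar k(1)(1-x)_++c_3V(\log x)Q(\log x).$$
If $c_3$ is small, then $k_Q\in K(\bar k)$ and $-k_Q'\asymp1$ on $(0,1)$.

Consider two such functions $Q$ and $\tilde Q$, and let $\sigma^2$ be the mean of $(Q-\tilde Q)^2$ over a period. By periodicity, the Lévy densities in (2.1) differ by
$$c_3x^{-1}(Q-\tilde Q)(\log x)\,\{V(\log x)-V(\log x+\delta)\}.$$
This vanishes outside a fixed compact subset of $(0,1)$, on which both densities are $\gtrsim\Delta$. The squared Hellinger distance between these Lévy measures is therefore $\lesssim\Delta\sigma^2$. For the Lévy measures of $X_0$ it is $\lesssim\sigma^2$. The Hellinger distance between two Poisson processes is at most that between their intensities (Reiss 1993, Section 3.2). Hence the laws of the sample are at squared Hellinger distance $\lesssim n\Delta\sigma^2$.

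The constant functions $Q=\pm c(n\Delta)^{-1/2}$, with $c$ small, now give the bound $(n\Delta)^{-1/2}$. This suffices if $\delta\le n^{-1/3}$.

Otherwise divide a period into $I=\lceil\delta n^{1/3}\rceil$ cells of length $h\asymp n^{-1/3}$. On each cell let $Q$ be either zero or the tent with slopes $\pm c$. Changing one cell gives squared Hellinger distance $\lesssim c^2nh^3\le c^2$, and changes $k_Q$ by $\gtrsim ch^2/\delta$ in norm. Different cells affect disjoint sets. For small $c$, Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives a risk $\gtrsim Ih^2/\delta=h$. □

*Remark 5.1.* All canonical functions used in this section have norm at least a positive constant depending only on $\bar k$.

## 6. Minimax rates

### 6.1. A fixed sampling interval, and independent data

Take $\tilde\psi_n(t)=n^{-1}\sum_{j=1}^ne^{itX_j}$, and let $\hat k_n$ be the estimator (4.1) with weight $w_n$. It does not depend on $\bar k$, $\lambda$ or $\Delta$.

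**Theorem 6.1.** *Let $\Delta\in(0,\infty]$ and $\lambda>0$ be fixed. For every regular envelope $\bar k$ there is a constant $C$ such that*
$$\sup_{k_0\in K(\bar k)}P\big(\|\hat k_n-k_0\|_\mu>Cr_n\big)\le C/n.$$
*Moreover, $\mathcal R_n(\bar k)\asymp r_n$.*

*Proof.* By Lemma A.1 we may work on the event that $|\tilde\psi_n-\psi_0|\le n^{-1/3}$ on $[-n,n]$. On $[-\hat U_n,\hat U_n]$ we have $|\tilde\psi_n|\ge n^{-1/12}$, so that $|e^{g_0-\tilde g_n}-1|\le n^{-1/4}$. The exponent is continuous and vanishes at zero. Hence $|\tilde g_n-g_0|\le2n^{-1/4}$ on this interval.

By (2.5) and (2.8), we can choose $U=cU_n$ with $c$ so small that $|g_0|\le\frac1{13}\log n$ on $[-U,U]$. By (2.4), $U$ is at most a power of $\log n$. If $\hat U_n<U$, then $|\tilde g_n(\hat U_n)|=\frac1{12}\log n$, which contradicts the preceding bounds. So $\hat U_n\ge U$.

Now $\int w_n\le4$, and $w_n\ge n^{-1/10}$ on $[-U,U]$. Thus (4.2) gives $\|L\hat k_n-g_0\|_{L^2[-U,U]}\lesssim n^{-1/5}$. Applying (3.2) with $m=\frac1{20}\log n$ and $M=n^{1/30}$, and using (2.6), we get
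$$\|\hat k_n-k_0\|_\mu\lesssim r_n+n^{-p/30}+n^{-1/20}U^{3/2}.$$
By (2.4), the last two terms are $o(r_n)$.

The estimator $\hat k_n\wedge\bar k$ has no larger loss, and its loss never exceeds $\|\bar k\|_\mu$. This proves $\mathcal R_n(\bar k)\lesssim r_n$. Proposition 5.1 gives the reverse inequality. □

### 6.2. A shrinking sampling interval

From now on $1/n\le\Delta\le1$. Put
$$r_n^*=r_n+n^{-1/3}+(n\Delta)^{-1/2}.$$

**Theorem 6.2.** *If $\bar k$ is regular and $\lambda$ is known, then $\mathcal R_n(\bar k)\asymp r_n^*$, uniformly in $\Delta\in[1/n,1]$.*

Together with Example 2.1, this gives (1.1). The lower bound was proved in Section 5. The upper bound is the case $\hat\delta=\delta$, $\hat W_j=W_j$ of the next proposition, whose general form is needed in Section 7.

**Proposition 6.3.** *Let $\bar k$ be regular, and let $\hat\delta,\hat W_1,\dots,\hat W_{n'}$ be statistics, where $n'\asymp n$. Suppose there are i.i.d. variables $W_j'$, distributed as $W_1$, such that*
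$$|\hat\delta-\delta|+\max_j|\hat W_j-W_j'|\lesssim e_n:=n^{-2/5}/U_n\tag{6.1}$$
*on an event $\Omega_n$ with $P(\Omega_n^c)\lesssim1/(n\Delta)$. If this holds uniformly over a subset of $K(\bar k)$, then there is an estimator with risk $\lesssim r_n^*$ uniformly over that subset. It uses only these statistics, $n$, $\Delta$, $\bar k$ and an upper bound for $\lambda$.*

*Proof.* By (2.5) and (2.6), we can choose $U=cU_n$ with $c\le1$ such that, for all $k_0\in K(\bar k)$,
$$\int(2\wedge Us)\,\kappa(ds)\le\tfrac1{20}\log n.\tag{6.2}$$
Put $\eta=p/20$ and $M=n^\eta/U$. We estimate $k_0$ separately on $(0,M)$ and on $[M,\infty)$. We set the result to zero where it is undefined, and truncate it to $[0,\bar k]$. The loss is then bounded, so events of probability $O(1/(n\Delta))$ can be ignored. By (2.4), $e_n\lesssim n^{-2/5}\Delta$, so $\delta/2\le\hat\delta\le2\delta$ on $\Omega_n$.

*Step 1: the interval $(0,M)$.* By Lemma A.1 and (6.1), we may assume that the empirical characteristic function of the $\hat W_j$ is within $O(n^{-1/3})$ of $e^\gamma$ on $[-U,U]$. By (6.2), $|e^\gamma|\ge n^{-1/20}$ there. So the empirical cumulant function $\tilde\gamma$ exists on $[-U,U]$, and $|\tilde\gamma-\gamma|\lesssim n^{-1/4}$.

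Let $j_n=\lceil(\log n)^2/\Delta\rceil$ and define
$$\tilde g(t)=\sum_{0\le j<j_n}\tilde\gamma(e^{-j\hat\delta}t).$$
We compare this with the identity $g_0(t)=\sum_{0\le j<j_n}\gamma(e^{-j\delta}t)+g_0(e^{-j_n\delta}t)$. For $|t|\le U$ the last term is $O(1/n)$, by (2.8). Moreover $|e^{-j\hat\delta}-e^{-j\delta}|\lesssim n^{-2/5}(\log n)^2$ for $j<j_n$. By (2.5) and (2.8), corresponding terms of the two sums then differ by $O(n^{-p/4})$. Hence $|\tilde g-g_0|\lesssim n^{-p/5}/\Delta$ on $[-U,U]$.

On $(0,M)$ let $\hat k$ be the estimator (4.1) based on $\tilde g$ and the weight $\mathbf 1_{[-U,U]}$. By (4.2), inequality (3.1) applies with $\varepsilon\lesssim\sqrt U\,n^{-p/5}/\Delta$. Taking $m=\eta\log n$ and using (2.4), we get
$$\int_0^M|\hat k-k_0|\,d\mu\lesssim r_n+\frac{n^{4\eta-p/5}}{\Delta U}\lesssim r_n.$$

*Step 2: the estimator on $[M,\infty)$.* Divide this half-line into blocks $[\ell,2\ell)$, where $\ell=M,2M,4M,\dots$. On each block $\mu(dx)\le2(1\wedge\ell)\,dx/x$. By regularity,
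$$\sum_\ell(1\wedge\ell)\big\{\bar k(\ell)+\bar k(\ell)^{1/2}\big\}\lesssim1.\tag{6.3}$$
Let $\omega$ be a smooth probability density supported in $[0,1]$. For $x\in[\ell,2\ell)$ put
$$h=n^{-1/3}\vee\frac{n^{\eta p/2}}{\ell U}\le1,\qquad\chi_x(s)=\frac1h\sum_{j\ge0}\omega\Big(\frac{\log(s/x)-j\delta}h\Big).$$
The function $\chi_x$ vanishes on $[0,x]$, and at most $1+h/\delta$ terms are non-zero at any point. Therefore
$$\|\chi_x^{(i)}\|_\infty\lesssim H(h\ell)^{-i},\qquad H=n^{1/3}+1/\Delta,\tag{6.4}$$
for each fixed $i\ge0$. By (2.1), integration with respect to $\kappa$ produces a telescoping sum:
$$\int\chi_x\,d\kappa=\int_0^1\omega(v)\,k_0(xe^{hv})\,dv.\tag{6.5}$$

Let $N$ be a large integer, fixed in Step 3. Choose $a_0,\dots,a_N$ such that $\sum_ia_iG(i)=G'(0)$ for all polynomials $G$ of degree at most $N$. Form $\lfloor n'/N\rfloor$ disjoint groups of $N$ variables $W_j'$, and write $S_1,\dots,S_N$ for the partial sums within a group. Let $k^\circ(x)$ be the average of $\sum_{i=1}^Na_i\chi_x(S_i)$ over the groups. The estimator $\hat k(x)$ is the same expression computed from $\hat\delta$ and the $\hat W_j$.

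*Step 3: the bias of $k^\circ$.* Embed the partial sums in a subordinator $(S_\tau)$ with generator $\mathcal A\chi(s)=\int\{\chi(s+v)-\chi(s)\}\,\kappa(dv)$. Put $G(\tau)=E\chi_x(S_\tau)$. By Dynkin's formula, $G^{(i)}(\tau)=E\mathcal A^i\chi_x(S_\tau)$. In particular, $G(0)=0$ and $G'(0)=\int\chi_x\,d\kappa$.

By (6.4), an iterated difference of $\chi_x$ with steps $v_1,\dots,v_{N+1}$ is $\lesssim H\prod_i\{1\wedge v_i/(h\ell)\}$. Taylor's theorem and (2.6) thus give
$$\Big|Ek^\circ(x)-\int\chi_x\,d\kappa\Big|\lesssim\|\mathcal A^{N+1}\chi_x\|_\infty\lesssim H\{\Delta\bar k(h\ell)\}^{N+1}.$$
Here $H\le2n$. Furthermore $\Delta\bar k(h\ell)\lesssim n^{-\eta p^2/2}\log n$ by (2.5), and $\Delta\bar k(h\ell)\lesssim n^{1/3}\bar k(\ell)$ by (2.3). We can therefore fix $N$, depending only on $p$, so that the bound is $\lesssim\bar k(\ell)/n$. By (6.3), its total contribution is $O(1/n)$.

It remains to compare (6.5) with $k_0(x)$. We have $\int_\ell^{2\ell}\{k_0(x)-k_0(xe^h)\}\,dx/x\le h\bar k(\ell)$. By (6.3), (2.5) and (2.4),
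$$\sum_\ell(1\wedge\ell)\,h\,\bar k(\ell)\lesssim n^{-1/3}+\frac{n^{\eta p/2}}U\,\bar k(M)\lesssim n^{-1/3}+\frac{n^{-\eta p/2}\log n}{\Delta U}\lesssim r_n^*.$$

*Step 4: the variance of $k^\circ$.* For fixed $s$, only $O(1/\Delta)$ indices $j$ contribute to $\chi_x(s)$ as $x$ ranges over a block. Hence $\int_\ell^{2\ell}\chi_x(s)\,dx/x\lesssim\Delta^{-1}\mathbf 1_{\{s>\ell\}}$. By (2.7), $P(S_N>\ell)\lesssim\Delta\bar k(\ell)$. Together with (6.4), this gives
$$\int_\ell^{2\ell}\operatorname{var}k^\circ(x)\,\frac{dx}x\lesssim\frac Hn\,\bar k(\ell).$$
The Cauchy–Schwarz inequality and (6.3) yield $E\int_M^\infty|k^\circ-Ek^\circ|\,d\mu\lesssim\sqrt{H/n}\le r_n^*$.

*Step 5: from $k^\circ$ to $\hat k$.* The indices counted in Step 4 satisfy $j\le\log(s/\ell)/\delta$. Differentiating term by term, we get
$$\int_\ell^{2\ell}|\partial_\delta\chi_x(s)|\,\frac{dx}x\lesssim\frac{n^{1/3}\log_+(s/\ell)}{\Delta^2},\qquad\int_\ell^{2\ell}|\partial_s\chi_x(s)|\,\frac{dx}x\lesssim\frac{n^{1/3}\mathbf 1_{\{s>\ell\}}}{\Delta s}.$$
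These bounds hold for all parameter values in $[\delta/2,2\delta]$.

First replace $\delta$ by $\hat\delta$, using (6.3) and
$$E\log_+(S_N/\ell)=\int_\ell^\infty P(S_N>s)\,\frac{ds}s\lesssim\Delta\bar k(\ell).$$
Then replace $W_j'$ by $\hat W_j$, using $\sum_{\ell<s}\ell\le2s$. The result is
$$E\,\mathbf 1_{\Omega_n}\int_M^\infty|\hat k-k^\circ|\,d\mu\lesssim\frac{n^{1/3}e_n}\Delta\le\frac1{\Delta U_n}\lesssim r_n.$$
Adding the bounds from Steps 1, 3, 4 and 5 completes the proof. □

## 7. An unknown intensity parameter

The estimator of Theorem 6.1 does not use $\lambda$, but that of Theorem 6.2 does. Since $\lambda$ is not identified when $k_0=0$, we now exclude a neighbourhood of this point.

**Theorem 7.1.** *Let a regular envelope $\bar k$, a number $s_0>0$ and a compact interval $\mathcal I\subset(0,\infty)$ be given. There is an estimator, not using $\lambda$, with risk $\lesssim r_n^*$ uniformly over $\Delta\in[1/n,1]$, $\lambda\in\mathcal I$ and $k_0\in K(\bar k)$ with $\|k_0\|_\mu\ge s_0$. If $s_0$ is small enough, this is the minimax rate over this class.*

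*Proof.* The last assertion follows from Remark 5.1. For the first, we verify (6.1), with constants that may depend on $s_0$ and $\mathcal I$.

Let $I_1=[0,1]$ and $I_2=[2,3]$. Choose Lipschitz functions $0\le f_i\le\mathbf 1_{I_i}$ that are positive inside $I_i$. Our class of canonical functions is a closed subset of the compact set $K(\bar k)\subset L^1(\mu)$ (JMV, Lemma 4.3). The law $\pi$ depends weakly continuously on $k_0$, and has support $[0,\infty)$ when $k_0\ne0$ (Sato 1999, Theorem 24.10). Hence $Ef_i(X_0)\ge2c_4>0$ throughout the class.

Since $X_j-\theta^jX_0$ is independent of $X_0$, (2.7) gives
$$|\operatorname{cov}(f_i(X_0),f_i(X_j))|\lesssim E(1\wedge\theta^jX_0)\lesssim\theta^{jp}.$$
By Chebyshev's inequality, outside an event of probability $O(1/(n\Delta))$ the variables $X_0,\dots,X_{n-1}$ visit each $I_i$ at least $n'=\lfloor c_4n\rfloor$ times. If they do not, we use the estimator zero.

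Let $\mathcal J_i$ consist of the first $n'$ indices $j\ge1$ with $X_{j-1}\in I_i$. In the infinite sequence these exist almost surely, by ergodicity. Whether $j$ is selected is determined by the past, so for each $i$ the innovations $W_j$, $j\in\mathcal J_i$, are i.i.d. with the law of $W_1$. Choose $U$ so that (6.2) holds for all $\lambda\in\mathcal I$, and put
$$T_i(\vartheta)=\frac1{n'}\sum_{j\in\mathcal J_i}\exp\{-U(X_j-\vartheta X_{j-1})\},\qquad\vartheta\in\mathbb R.$$
The derivative of $\log T_2$ is at least $2U$, and that of $\log T_1$ is at most $U$. Hence $\log(T_2/T_1)$ has a unique zero $\hat\theta$, and
$$|\hat\theta-\theta|\le U^{-1}|\log T_2(\theta)-\log T_1(\theta)|.$$

Each $T_i(\theta)$ is an average of i.i.d. variables in $[0,1]$. Their mean $Ee^{-UW_1}$ is at least $n^{-1/20}$, by (6.2). By Hoeffding's inequality, both averages are within $n^{-9/20}$ of this mean with probability $1-O(1/n)$. In that case $|\hat\theta-\theta|\lesssim n^{-2/5}/U$.

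Thus (6.1) holds for $\hat\delta=-\log\hat\theta$ and the residuals $X_j-\hat\theta X_{j-1}$, $j\in\mathcal J_1$. Proposition 6.3 applies. □

## Appendix

**Lemma A.1.** *Let $\bar k$ be regular and $a>0$. Let either $Y_j=X_j$ with $\Delta\in(0,\infty]$ fixed, or $Y_j=W_j$ with $\Delta$ arbitrary. Then, uniformly over $K(\bar k)$,*
$$P\Big(\sup_{|t|\le n^a}\Big|\frac1n\sum_{j=1}^ne^{itY_j}-Ee^{itY_1}\Big|>n^{-1/3}\Big)\lesssim\frac1n.$$

*Proof.* Extend the stationary sequence to negative indices, and put $l=\lceil(\log n)^2\rceil$. By (2.7), outside an event of probability $O(1/n)$ all $X_j$ with $-l\le j\le n$ are at most $n^{2/p}$. Since $0\le Y_j\le X_j$, the empirical characteristic function is then Lipschitz with constant $n^{2/p}$. By (2.7) again, the true characteristic function is uniformly Hölder of order $p$. It therefore suffices to obtain the bound $n^{-1/3}/2$ on a grid with polynomially many points.

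Put $Y_j'=X_j-\theta^lX_{j-l}$ in the first case and $Y_j'=Y_j$ in the second. In the first case, passing from $Y_j$ to $Y_j'$ changes the empirical characteristic function by at most $n^{a+2/p}\theta^l$, and the true one by $O((n^a\theta^l)^p)$. Both quantities are $o(1/n)$.

In either case, the $Y_j'$ with indices in a given residue class modulo $l$ are i.i.d. By Hoeffding's inequality, a deviation larger than $n^{-1/3}/4$ at a given point has probability at most $4l\exp(-cn^{1/3}/l)$. A union bound over the grid completes the proof. □
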